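# Shifted Actuation without Coercivity: A Short Proof of Velocity Alignment for Monotone Actuators with Intersecting Ranges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that execute the standard consensus input through biased, saturated, or deadzone actuators may drift instead of stopping. Xu, Morella Violeta, and García de Marina studied connected undirected networks whose actuation maps are locally Lipschitz and non-decreasing, with ranges sharing an interval of positive length. They proved that the relative states converge and that all velocities tend to one value, independent of the initial state. This paper gives a self-contained proof built on two derivative computations. The $\ell_1$ distance from the consensus input to any input producing equal velocities cannot increase, even if the network can never generate that input. This gives boundedness and, once an energy identity supplies a suitable limit point, convergence. No existence lemma, coercivity estimate, or invariance principle is needed. The proof requires only one common value of the ranges, which is also necessary for bounded relative states, and it extends to fixed strongly connected digraphs. Short proofs of the same authors' two sensing theorems are included, under their original hypotheses.**

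*Index Terms*—Consensus, monotone actuation, nonexpansive dynamics, velocity alignment.

## I. Introduction

Consensus protocols ask each agent to move according to its disagreement with its neighbors. A physical actuator may clip this request, ignore small values of it, or add a bias. The network may then have no rest state, and the natural question is whether the agents end up moving together.

Xu, Morella Violeta, and García de Marina [1] model such imperfections by locally Lipschitz non-decreasing maps, called shift functions. Their main theorem [1, Thm. 1] gives velocity alignment and convergence of the relative states on a connected graph, provided that the actuator ranges share an interval of positive length.

The proof in [1] first constructs a steady motion by constrained minimization. It then shows that a convex potential is radially unbounded, applies LaSalle's principle, and concludes with a distance defined by the Laplacian pseudoinverse. Integral potentials of this kind also appear in consensus with saturated or quantized outputs [2], [3], and the same closed loop with sign-preserving maps is studied in [4]. Two general theories offer other routes. Bruck's theorem on convex gradient flows [5] gives convergence once the potential is known to have a minimizer. Closest to the present argument is $\ell_1$ nonexpansiveness, which is classical for compartmental and other conservative monotone systems [6]–[8]. For a nonexpansive flow, one equilibrium bounds every trajectory, and a trajectory that accumulates at an equilibrium converges to it [9], [10]. The convergence theorems for $\ell_1$-nonexpansive flows in [9], [10] assume piecewise analytic or analytic vector fields, which shift functions need not produce.

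This paper combines these two elementary facts about nonexpansive flows with the potential of [1]. The ingredients are known, and the simplification comes from the choice of reference point. Consensus inputs always sum to zero, and finding a steady input with zero sum takes work. The $\ell_1$ comparison, however, accepts a steady input with *any* sum, and the range hypothesis says exactly that one exists. The trajectory then produces the zero-sum steady input by itself.

The contributions are the following:

1) We give a short proof of [1, Thm. 1], including the existence and uniqueness of the limiting velocity [1, Lemma 2]. It uses no result of [1] and no convergence theorem for dynamical systems.
2) For the same class of maps, the proof needs only intersecting ranges. This condition is necessary for bounded relative states. The argument also covers fixed strongly connected digraphs.
3) For completeness, we reprove the two sensing theorems [1, Thms. 2 and 3] under their original hypotheses. These proofs condense ideas from [11], [12] and do not invoke the theorem of [11] on which [1] relies.

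Sections II and III fix the notation and the model. Section IV contains the main proof, Section V treats sensing, and Section VI concludes.

## II. Notation

We write $\mathbf 1_N$ for the all-ones vector and $\|z\|_1=\sum_i|z_i|$, and we set $\operatorname{sgn}(0)=0$. The agents are the nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a graph $\mathcal G=(\mathcal V,\mathcal E)$. The set of neighbors of $i$ is $\mathcal N_i$.

**Assumption 1:** $\mathcal G$ is undirected and connected.

The Laplacian is given by $(Lv)_i=\sum_{j\in\mathcal N_i}(v_i-v_j)$. Grouping terms by edges gives, for all $w,v\in\mathbb R^N$,

$$
w^\top Lv=\sum_{\{i,j\}\in\mathcal E}(w_i-w_j)(v_i-v_j). \tag{1}
$$

In particular, every vector in $\operatorname{im}(L)$ has zero sum.

## III. Shifted Actuation and Sensing Modeling

Agent $i$ has state $x_i\in\mathbb R$ and velocity $v_i:=\dot x_i$. The ideal protocol is $\dot x=-Lx$. Following [1], it is distorted either by actuation maps $F_i:\mathbb R\to\mathbb R$, applied after the relative states are summed, or by sensing maps $\psi_{ij}:\mathbb R\to\mathbb R$, applied before they are summed.

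**Assumption 2:** *Monotone Shift Functions -* Each $F_i$ and each $\psi_{ij}$ is locally Lipschitz and non-decreasing.

The maps may be bounded, may have flat parts, and need not vanish at zero.

## IV. Consensus under Shifted Actuation

### A. Requirements for the analysis

**Assumption 3:** *Intersecting Ranges -* The set $\mathcal R:=\bigcap_{i\in\mathcal V}F_i(\mathbb R)$ is nonempty.

This is weaker than [1, Assumption 3], where $\mathcal R$ must also have positive length.

Write $F(e):=(F_1(e_1),\dots,F_N(e_N))^\top$. We call $e\in\mathbb R^N$ *aligned, with level $c$*, if $F(e)=c\mathbf 1_N$. No condition is placed on $\sum_ie_i$. Thus Assumption 3 says precisely that an aligned vector exists.

### B. Shifted Actuation System Description

The closed loop is

$$
\dot x=F(-Lx). \tag{2}
$$

Along a solution, the consensus input $u:=-Lx$ and the velocity $v$ satisfy

$$
v=F(u),\qquad \dot u=-Lv. \tag{3}
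$$

### C. Shifted Actuation Analysis

We need one lemma. It is a case of the classical $\ell_1$ principle [7], [8], and we prove it directly.

**Lemma 1:** *Distance to Aligned Vectors -* Under Assumptions 1 and 2, for every aligned $e$, the distance $\|u(t)-e\|_1$ is non-increasing along every solution of (2).

*Proof:* Let $c$ be the level of $e$ and put $s_i:=\operatorname{sgn}(u_i-e_i)$. The function $|u_i-e_i|$ is locally Lipschitz in $t$, and its derivative is $s_i\dot u_i$ wherever it exists. This includes its zeros, since they are minima. By (1) and (3), for almost every $t$,

$$
\frac{\mathrm d}{\mathrm dt}\|u-e\|_1=-s^\top Lv=-\sum_{\{i,j\}\in\mathcal E}(s_i-s_j)(v_i-v_j). \tag{4}
$$

If $s_i>s_j$, then $u_i\ge e_i$ and $u_j\le e_j$, so $v_i\ge c\ge v_j$. Hence every product in the sum is non-negative. $\square$

**Theorem 1:** *Shifted Actuation Alignment -* Under Assumptions 1–3, exactly one number $y^\ast$ is the level of an aligned vector with zero sum. Every solution of (2) exists for all $t\ge0$ and satisfies

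$$
\dot x(t)\to y^\ast\mathbf 1_N,\qquad Lx(t)\to\bar\eta,
$$

for some $\bar\eta\in\operatorname{im}(L)$, possibly depending on $x(0)$, with $F(-\bar\eta)=y^\ast\mathbf 1_N$.

*Proof:* (Boundedness) An aligned vector exists by Assumption 3, so Lemma 1 shows that $u$ is bounded. Hence $\dot x=F(u)$ is bounded, and the solution exists for all $t\ge0$.

(An aligned limit point) The function $V(t):=\sum_i\int_0^{u_i(t)}F_i(r)\,\mathrm dr$ is therefore bounded. By (1) and (3),

$$
\dot V=-v^\top Lv=-\sum_{\{i,j\}\in\mathcal E}\big(F_i(u_i)-F_j(u_j)\big)^2. \tag{5}
$$

Since $V$ is bounded, $\dot V(t_k)\to0$ for some times $t_k\to\infty$. Passing to a subsequence, $u(t_k)\to\bar u\in\operatorname{im}(L)$. By (5) and continuity, $F_i(\bar u_i)=F_j(\bar u_j)$ on every edge. As $\mathcal G$ is connected, $\bar u$ is aligned. Call its level $y^\ast$.

(Convergence) By Lemma 1 again, $\|u(t)-\bar u\|_1$ is non-increasing, and it tends to zero along $t_k$. Thus $Lx(t)\to\bar\eta:=-\bar u$ and $\dot x(t)\to F(\bar u)=y^\ast\mathbf 1_N$.

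(Uniqueness) The vector $\bar u$ has zero sum. Let $e$ be any aligned vector with zero sum, and let $c$ be its level. Then $e_i\le\bar u_i$ for some $i$ and $e_j\ge\bar u_j$ for some $j$. Monotonicity gives $c\le y^\ast$ and $c\ge y^\ast$. $\square$

The number $y^\ast\in\mathcal R$ is the one defined in [1, Lemma 2], with $\eta=-e$. This completes the proof of that lemma and of [1, Thm. 1]. The dependence of $\bar\eta$ on $x(0)$ does occur: if every $F_i$ vanishes on $[-1,1]$, then every state with $\max_i|(Lx)_i|\le1$ is at rest.

**Remark 1:** *Comparison with Earlier Arguments -* The identity (5), and the use of a monotone distance to turn a limit point into a limit, are both in [1]. The distance used there is centered at an equilibrium in $\operatorname{im}(L)$, so it becomes available only after such an equilibrium has been found.

One can shorten [1] by using the coercivity estimate of its Appendix A in place of its Lemmas 3 and 4. The resulting proof still has three parts: coercivity, energy decay, and a monotone distance. A proof through [5] also needs a separate existence argument, and it leaves the other two parts inside the cited theorem. Here the first part disappears, because Lemma 1 serves at both ends of the proof.

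Coercivity is not used implicitly either, since it can fail under Assumption 3. For two agents with $F_1(r)=\max(r,0)$ and $F_2(r)=\min(r,0)$, the potential vanishes on the whole ray $u=(-r,r)$, $r\ge0$.

### D. Consequences of the proof

**Corollary 1:** *Necessity of Intersecting Ranges -* Under Assumptions 1 and 2, if $Lx(t)$ is bounded on $[0,\infty)$ for one solution of (2), then Assumption 3 holds.

*Proof:* The second step in the proof of Theorem 1 needs only the boundedness of $u$, and it produces an aligned vector. $\square$

The next statement removes the boundedness of the sets $F_i^{-1}(0)$ assumed for convergence in [1, Cor. 2].

**Corollary 2:** *Anchored Network -* Under Assumptions 1 and 2, suppose that $F_{i_0}\equiv0$ for some $i_0$ and that $0\in F_i(\mathbb R)$ for all $i$. Then $\dot x(t)\to0$ and $x(t)$ converges.

*Proof:* Theorem 1 applies with $\mathcal R=\{0\}$, so $\dot x\to0$ and $Lx$ converges. Moreover, $x_{i_0}$ is constant and the linear map $x\mapsto(Lx,x_{i_0})$ is injective. $\square$

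One-way interactions are listed as future work in [1]. Let $(Lx)_i=\sum_j\alpha_{ij}(x_i-x_j)$, where the constants $\alpha_{ij}\ge0$ are the weights of a strongly connected digraph. By the Perron–Frobenius theorem, there is a vector $\pi$ with positive entries such that $\pi^\top L=0$.

**Proposition 1:** *Directed Graphs -* For this $L$ and under Assumptions 2 and 3, the conclusions of Theorem 1 hold with the zero-sum condition replaced by $\pi^\top e=0$.

*Proof:* Put $\beta_{ij}:=\pi_i\alpha_{ij}$. Then $\sum_{i,j}\beta_{ij}(h_j-h_i)=-\pi^\top Lh=0$ for every $h\in\mathbb R^N$. In the notation of Lemma 1, monotonicity gives $s_i(v_i-c)=|v_i-c|$. Hence, almost everywhere,

$$
\frac{\mathrm d}{\mathrm dt}\sum_i\pi_i|u_i-e_i|=\sum_{i,j}\beta_{ij}s_i(v_j-v_i)\le\sum_{i,j}\beta_{ij}\big(|v_j-c|-|v_i-c|\big)=0 .
$$

Since $2v_i(v_j-v_i)=(v_j^2-v_i^2)-(v_i-v_j)^2$, we also have

$$
\frac{\mathrm d}{\mathrm dt}\sum_i\pi_i\int_0^{u_i}F_i(r)\,\mathrm dr=-\frac12\sum_{i,j}\beta_{ij}(v_i-v_j)^2 .
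$$

These relations replace (4) and (5). As $\pi^\top u=0$ and $\pi$ is positive, the four steps proving Theorem 1 apply unchanged. $\square$

## V. Consensus under Shifted Sensing

This section is independent of Section IV.

### A. Shifted Sensing System Description

With $z_{ij}:=x_i-x_j$, the closed loop is

$$
\dot x_i=-\sum_{j\in\mathcal N_i}\psi_{ij}(z_{ij}). \tag{6}
$$

Along a solution, let $\overline v:=\max_iv_i$, $\underline v:=\min_iv_i$, and $S:=\overline v-\underline v$. For neighbors $i,j$, define the sensitivity

$$
a_{ij}(t):=\limsup_{n\to\infty}\,n\big[\psi_{ij}(z_{ij}(t)+1/n)-\psi_{ij}(z_{ij}(t))\big].
$$

By Assumption 2, it is measurable, non-negative, and bounded on compact time intervals. It equals $\psi_{ij}'(z_{ij}(t))$ whenever that derivative exists.

The locally Lipschitz function $\psi_{ij}(z_{ij}(t))$ has derivative $a_{ij}\dot z_{ij}$ wherever it is differentiable. Indeed, if $\dot z_{ij}(t)\neq0$, then $z_{ij}$ has a local $C^1$ inverse, so $\psi_{ij}$ is differentiable at $z_{ij}(t)$. If $\dot z_{ij}(t)=0$, the Lipschitz bound makes the derivative zero. As in [1], we obtain

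$$
\dot v_i=\sum_{j\in\mathcal N_i}a_{ij}(t)(v_j-v_i)\quad\text{for almost every }t. \tag{7}
$$

### B. Shifted Sensing Analysis

Write (7) as $\dot v=A(t)v$. On an interval $[t_0,t_0+T]$ where the solution exists, take a constant $a$ bounding every $\sum_ja_{ij}(t)$, and put $C(t):=A(t)+aI_N$. Picard iteration for $e^{at}v(t)$ gives $v(t_0+T)=\Phi v(t_0)$, where

$$
\Phi=e^{-aT}\sum_{k\ge0}\ \int_{t_0<r_1<\dots<r_k<t_0+T}C(r_k)\cdots C(r_1)\,\mathrm dr \tag{8}
$$

and the term with $k=0$ is $I_N$. Since $C$ is entrywise non-negative and $C\mathbf 1_N=a\mathbf 1_N$, the matrix $\Phi$ is non-negative with unit row sums. This use of transition matrices is standard in consensus theory; see [12].

Part (ii) below borrows the geometric rank weights of Hendrickx and Tsitsiklis [11]. Taking the ratio $K+1$ instead of $K$, and writing the weighted sum as a maximum, lets one function replace their family of sorted partial sums.

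**Theorem 2:** *Active-Graph Alignment ([1, Thm. 2]) -* Consider (6) under Assumptions 1 and 2.

(i) Solutions exist for all $t\ge0$. The functions $\overline v$ and $S$ are non-increasing, and $\underline v$ is non-decreasing.

(ii) Suppose also that the sensing maps are $C^1$ and that, for some $K\ge1$,

$$
K^{-1}\psi_{ji}'(-r)\le\psi_{ij}'(r)\le K\psi_{ji}'(-r)
$$

for all edges and all $r\in\mathbb R$. Then every $v_i$ has a finite limit. The limits agree on each connected component of the graph $\mathcal G_a$ formed by the edges with $\int_0^\infty a_{ij}\,\mathrm dt=\infty$.

*Proof:* (i) By (8), later velocities are convex combinations of earlier ones. This gives the monotonicity. It also bounds $v$, so solutions are global.

(ii) The hypothesis gives $a_{ji}\le Ka_{ij}$ for both orientations of every edge. Put $\lambda:=K+1$ and $P(t):=\max_ww^\top v(t)$, where $w$ ranges over the permutations of $(\lambda,\lambda^2,\dots,\lambda^N)$. The function $P$ is bounded and locally Lipschitz.

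Fix $t>0$ at which $P$ is differentiable and (7) holds, and let $w$ be a maximizer at $t$. The non-negative function $P-w^\top v$ vanishes at $t$, so

$$
\dot P=w^\top\dot v=-\sum_{\{i,j\}\in\mathcal E}(w_ia_{ij}-w_ja_{ji})(v_i-v_j).
$$

If $v_i>v_j$, then $w_i\ge\lambda w_j$, since otherwise exchanging these two weights would increase $w^\top v$. In that case,

$$
w_ia_{ij}-w_ja_{ji}\ge(\lambda-K)w_ja_{ij}\ge(K+1)a_{ij}\ge a_{ij}+a_{ji}.
$$

Therefore $\sum_{\{i,j\}\in\mathcal E}(a_{ij}+a_{ji})|v_i-v_j|\le-\dot P$, and the left side is integrable on $[0,\infty)$. By (7), $\dot v$ is integrable, so $v$ converges. If the limits of two neighbors $i,j$ differ, integrability of $a_{ij}|v_i-v_j|$ forces $\int_0^\infty a_{ij}\,\mathrm dt<\infty$. Hence the limits agree along every edge of $\mathcal G_a$. $\square$

**Theorem 3:** *All-Edge Sensing Alignment ([1, Thm. 3]) -* Consider (6) under Assumptions 1 and 2. Suppose that all difference quotients of the sensing maps lie in $[\underline\kappa,\overline\kappa]$, with $\underline\kappa>0$. Let $d_{\max}$ be the maximum degree and $a:=d_{\max}\overline\kappa$. Then $\dot x(t)\to c\mathbf 1_N$ for some $c\in\mathbb R$, and for every $T>0$,

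$$
S(t)\le(1-\gamma)^{\lfloor t/T\rfloor}S(0),\qquad \gamma:=e^{-aT}\min_{0\le k\le N-1}\frac{(\underline\kappa T)^k}{k!}\in(0,1).
$$

*Proof:* Here $\underline\kappa\le a_{ij}\le\overline\kappa$ on every edge, so (8) holds with this $a$. Any nodes $i,q$ are joined by a path of some length $k\le N-1$. Keeping only that path in the $k$-th term of (8) gives

$$
\Phi_{iq}\ge e^{-aT}(\underline\kappa T)^k/k!\ge\gamma .
$$

Choose $q$ with $v_q(t_0)=\underline v(t_0)$. Then, for all $i$,

$$
\underline v(t_0)\le v_i(t_0+T)\le\overline v(t_0)-\gamma S(t_0).
$$

Hence $S(t_0+T)\le(1-\gamma)S(t_0)$. Iterating and using Theorem 2(i) gives the bound on $S$. The monotone functions $\overline v$ and $\underline v$ therefore share a limit $c$. $\square$

The constant in [1] is $\min_{0\le k\le N-1}e^{-aT}\big(\underline\kappa Te^{-aT}/(N-1)\big)^k$. It is at most $\gamma$ because $k!\le(N-1)^k$ in this range, so the estimate stated in [1] follows.

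## VI. Conclusion

For locally Lipschitz non-decreasing actuators with intersecting ranges on a connected graph, velocity alignment follows from multiplying $\dot u=-Lv$ by a sign vector and by $v$. The first product bounds the inputs and turns any aligned limit point into a limit. The second provides such a limit point. Since the comparison vector need not be a possible consensus input, no steady motion has to be constructed in advance. The same argument covers anchored networks and fixed strongly connected digraphs. It relies on scalar states, so coupled multidimensional actuation is not addressed.
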